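# Variable-Conditions With the Liberalized δ-Rule but Without Acyclicity: A Trichotomy for Validity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wirth justifies the liberalized δ-rule by admitting only acyclic valuations of the free existential variables. We ask what validity becomes when every valuation is admitted that is sound for this rule under all interpretations of the signature. We answer this for each finite variable-condition, in one-sorted first-order logic with equality. There are exactly three cases, separated by patterns on six and on eight variables. Validity in all structures is recursively enumerable, or $\Pi^1_1$-complete, or many-one equivalent to validity in full second-order logic. Validity of a given relation on a finite universe is first-order definable in the first case and NP-complete in the other two.

## 1 Introduction

We explain the terms of the title and state the main theorem in § 1, and fix our notation in § 2. In § 3 we place our notion of validity between the two notions of Wirth (1998). The upper bounds are the subject of § 4, the lower bounds of § 5. The conclusion in § 6 is followed by the proofs, the references, and the notes.

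### 1.1 Variable-Conditions and the Liberalized δ-Rule

Let $X$ be a finite set of free γ-variables (the unknowns of a proof attempt) and $Y$ a finite set of free δ-variables (its parameters). A *variable-condition* is a relation $R\subseteq X\times Y$. A pair $(x,y)\in R$ records that the choice of $y$ may depend on $x$, so that a solution for $x$ must not use $y$. The liberalized δ-rule, cf. Hähnle & Schmitt (1994), keeps $R$ small by inspecting only the principal formula.

A *valuation* computes values for $X$ from values for $Y$. Wirth (1998) considers two kinds. A *weak* valuation merely respects the prohibitions in $R$. This is the semantics of Henkin quantifiers, and it is unsound for the liberalized δ-rule. A *strong* valuation must not form any dependency cycle together with $R$. This semantics is sound. It is also first-order, since it amounts to a disjunction over the linear quantifier prefixes that extend $R$. The later frameworks of Wirth (2011) and Aguilera & Baaz (2019) rest on acyclicity conditions as well.

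### 1.2 Without Acyclicity

Acyclicity guarantees that the valuation and the Skolem functions of the δ-variables can be evaluated together, whatever these functions are. Some cyclic valuations give the same guarantee.

**Example 1.1** Let $R=\{(x_1,y_1),(x_2,y_2),(x_3,y_3)\}$. On the universe $\{0,1\}$ put $(x_1,x_2,x_3):=\lambda(y_1,y_2,y_3)$, where
$$\lambda(p,q,r):=(\,q\wedge\neg r,\ \ r\wedge\neg p,\ \ p\wedge\neg q\,).$$
Each $x_i$ reads both of the $y_j$ with $j\ne i$, so $\lambda$ is not strong. Nevertheless, for all functions $f_1,f_2,f_3$, the equations $\vec x=\lambda(\vec y)$ and $y_i=f_i(x_i)$ have exactly one solution, cf. Example 2.3.

We call a valuation *consistent* if such equations are always solvable. This notion comes from outside logic. It is the solvability of Witsenhausen (1971), and it defines the *process functions* in the theory of indefinite causal order. The map $\lambda$ is the standard example in both fields, cf. Baumeler & Wolf (2016), where it is due to Araújo and Feix.

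The consistent valuations are the largest class that can be admitted with the liberalized δ-rule, in the sense of Proposition 3.1. This raises our question: *Is the resulting notion of validity still first-order, as the strong one is, and if not, how far from first-order is it?*

### 1.3 The Trichotomy

A formula is *consistently $R$-valid* in a structure if some consistent valuation makes it true for all values of $Y$. Let $\mathrm{Val}(R)$ be the set of first-order formulas, over arbitrary finite signatures and with free variables in $X\cup Y$, that are consistently $R$-valid in every structure.

Let $Q_R$ be the class of structures $(A,\Phi)$, with $\Phi\subseteq A^{X\cup Y}$, in which the atom $\Phi(\vec x,\vec y)$ is consistently $R$-valid. Thus $Q_R$ is the generalized quantifier that $R$ describes.

**Definition 1.2 (Matchings)** A *$k$-matching* in $R$ consists of $x_1,\dots,x_k\in X$ and $y_1,\dots,y_k\in Y$ such that $x_i\,R\,y_j$ iff $i=j$. A *loose 4-matching* is defined like a 4-matching, except that $(x_4,y_1)$ may or may not belong to $R$.

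**Theorem 1.3 (Trichotomy)** *Let $R$ be a finite variable-condition.*

1. *If $R$ has no 3-matching, then $Q_R$ is first-order definable and $\mathrm{Val}(R)$ is $\Sigma^0_1$-complete.*
2. *If $R$ has a 3-matching but no loose 4-matching, then $Q_R$ is definable in $L_{\omega_1\omega}$ but not in first-order logic, and $\mathrm{Val}(R)$ is $\Pi^1_1$-complete.*
3. *If $R$ has a loose 4-matching, then $Q_R$ is not definable in $L_{\omega_1\omega}$, and $\mathrm{Val}(R)$ is many-one equivalent to validity in full second-order logic.*

*In Cases 1 and 2, but not in Case 3, every formula outside $\mathrm{Val}(R)$ has a countable counter-model. In Cases 2 and 3, membership of finite structures in $Q_R$ is NP-complete.*

The closest results in logic concern the weak semantics. There a 2-matching already gives the Henkin quantifier, which expresses NP-complete problems, cf. Blass & Gurevich (1986). Sevenster (2014) separates first-order from NP-hard independence-friendly prefixes by forbidden patterns. These results do not apply to $Q_R$, because consistency is not determined by which variables a valuation reads.

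For process functions, Baumeler & al. (2019) describe those with at most three parties, and Dourdent & al. (2025, 2026) characterize causality and consistency for any number of parties. These are criteria for a *given* function. We need to know whether a consistent function *exists* inside a given relation, over a possibly infinite universe and with overlapping inputs. To our knowledge, this problem has not been classified before. Our main tool is a decomposition of consistent valuations, Theorem 4.3.

## 2 Basic Notions and Conventions

We work in ZFC, with one-sorted first-order logic with equality and nonempty universes. A sequent is read as a disjunction, and a finite set of sequents as a conjunction. "Countable" includes "finite". We put
$$M(x):=\{y\mid x\,R\,y\},\qquad N(y):=\{x\mid x\,R\,y\},\qquad N(Y'):=\textstyle\bigcup_{y\in Y'}N(y).$$

Let $A$ be the universe of a structure. A *point* is an element $\pi\in A^Y$. A *valuation* is any function $e:A^Y\to A^X$; its components are written $e_x$. It *solves* a formula if the formula is true under $e(\pi)\cup\pi$ for every point $\pi$. The *input* of $y$ at $\pi$ is
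$$\mathrm{in}_y(\pi):=e(\pi)|_{N(y)}.$$

We write $y\,S_e\,x$ if $e_x$ distinguishes two points that differ only at $y$. As $Y$ is finite, $e_x$ is a function of the coordinates $y$ with $y\,S_e\,x$. Relations are composed from left to right.

**Definition 2.1 (Weak, Strong, Consistent)** A *Skolem family* $f$ consists of functions $f_y:A^{N(y)}\to A$ for $y\in Y$. A *fixed point* of $f$ under $e$ is a point $\pi$ with $\pi(y)=f_y(\mathrm{in}_y(\pi))$ for all $y$. The valuation $e$ is

- *weak* if $S_e\circ R$ is irreflexive,
- *strong* if $S_e\circ R$ is acyclic,
- *consistent* if every Skolem family has a fixed point under $e$.

A formula is *weakly*, *strongly*, or *consistently $R$-valid* in a structure if a valuation of the respective kind solves it.¹

Two points $\pi,\pi'$ *clash at $y$* if $\mathrm{in}_y(\pi)=\mathrm{in}_y(\pi')$ and $\pi(y)\ne\pi'(y)$. They *clash* if they clash at some $y$.

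The next lemma is due to Baumeler & al. (2019) and Baumeler & Tselentis (2021). Condition (c) is the pairwise exclusivity of Dourdent & al. (2026). We repeat the short proof in § 7.

**Lemma 2.2** *The following are equivalent: (a) $e$ is consistent. (b) Every Skolem family has exactly one fixed point under $e$. (c) Any two distinct points clash.*

**Example 2.3** The vector $\lambda(p,q,r)$ is zero if $p=q=r$, and otherwise contains exactly one 1. We check (c) for $\lambda$.

- Two points that differ in one place clash there.
- Two points that differ everywhere clash at a place where both values of $\lambda$ are 0.
- Suppose two points differ in exactly two places, by cyclic symmetry the first two. They clash at $y_1$ if their common third coordinate is 1, and at $y_2$ if it is 0.

**Lemma 2.4**

1. *Strong valuations are consistent, and consistent valuations are weak.*
2. *Let $X'\subseteq X$, $Y'\subseteq Y$, and $R':=R\cap(X'\times Y')$. If we fix the coordinates outside $Y'$ in a consistent valuation and keep only its components in $X'$, the result is consistent for $R'$. A formula with free variables in $X'\cup Y'$ is consistently $R$-valid in a structure iff it is consistently $R'$-valid there.*
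3. *If $e$ is consistent and $M(x)\cup M(x')=Y$, then $e_x$ or $e_{x'}$ is constant.*

Constant valuations are consistent. Hence, for a sentence $\theta$, the formula $\varphi\vee\theta$ is consistently $R$-valid in a structure iff $\varphi$ is so or $\theta$ is true.

## 3 Three Versions of Validity

We recall what we need about the strong sequent calculus of Wirth (1998), § 5. A liberalized δ-step replaces $\forall v.\,B$ with $B\{v\mapsto y\}$ for a new $y$, and stores the latter formula as the *choice-condition* $C(y)$. The set $N(y)$ receives the γ-variables of $B$, and $N(z)$ for each δ-variable $z$ of $B$. An Instantiation step never substitutes a term containing $y$ for a variable in $N(y)$.

Wirth shows that all steps maintain a wellfounded ordering $<$ on the δ-variables with the following properties:

$(\ast)$ If $z<y$, then $N(z)\subseteq N(y)$. The γ-variables of $C(y)$ lie in $N(y)$. Every δ-variable $z\neq y$ of $C(y)$ satisfies $z<y$.

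Call an assignment to $X\cup Y$ *faithful* if every $C(y)$ that is true under it stays true when the value of $y$ is changed. For weak $e$, faithfulness of $e(\pi)\cup\pi$ is Wirth's compatibility of $\pi$ with $C$.

**Proposition 3.1 (The Largest Sound Class)**

1. *Consider a finite derivation in this calculus that involves only the free variables $X\cup Y$. Let it end with root sequent $\Gamma$, goals $G$, and conditions $C$ and $R$. Suppose a consistent $e$ solves $G$. Then $\Gamma$ is true under every faithful $e(\pi)\cup\pi$, and every assignment to $Y\setminus\mathrm{dom}(C)$ extends to such a $\pi$. In particular, a closed $\Gamma$ is true.*
2. *Suppose $e$ is not consistent for $R$. Then some expansion of the structure has a false sentence that this calculus reduces to a goal solved by $e$, with variable-condition exactly $R$.*

Part 2 also shows the sense in which the class is largest: admission of a valuation is to depend on $R$ and the universe only, and not on the interpretation of the signature.

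We can say exactly when strong validity already coincides with consistent validity. A *switch* in $R$ is a 2-matching $x_1,x_2,y_1,y_2$ together with some $y_0\in Y\setminus(M(x_1)\cup M(x_2))$.²

**Proposition 3.2** *Strong and consistent $R$-validity coincide for all formulas and structures iff $R$ has no switch.*

## 4 The Upper Bounds

A switch lets the order of the quantifiers depend on earlier values, which first-order logic can still express. Without a 3-matching, nothing more can happen.

**Lemma 4.1** *Let $R$ have no 3-matching. If $Y\ne\emptyset$ and $e$ is consistent, then some $\mathrm{in}_y$ is constant. Consequently, $Q_R$ is first-order definable.*

In Example 1.1 no input is constant, so there is no first quantifier. Instead, we will cut $A^Y$ into pieces, each of which has its own first quantifiers.

**Definition 4.2 (Block)** Let $|A|\ge2$ and let $e$ be consistent. A *cube* $B\subseteq A^Y$ is given by a set $F_B\subseteq Y$ of *free* coordinates and by prescribed values $B(y)$ for $y\notin F_B$. It is a *block* if

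- $F_B$ is a (possibly empty) union of sets $M(x)$, and
- for each $y\notin F_B$, the input of $y$ has a constant value $\mathrm{in}_y(B)$ on $B$.

A block is *proper* if $F_B\ne Y$.

If $M(x)\not\subseteq F_B$, then $e_x$ is constant on the block $B$. For nonempty $Y$ the single points form a partition into proper blocks, but this partition may involve infinitely many such constants. The next theorem bounds their number independently of $A$.

**Theorem 4.3 (Decomposition)** *Let $R$ have no loose 4-matching. Let $Y\neq\emptyset$ and $|A|\ge2$, and let $e$ be consistent. Then $A^Y$ has a partition into proper blocks such that each $e_x$ takes at most $4^{|Y|}$ values on the union of those blocks $B$ with $M(x)\not\subseteq F_B$.*

The proof takes a partition that cannot be coarsened, a relative of the irreducible subcube partitions of Filmus & al. (2023). It shows that a certain merger of blocks could only be obstructed by a loose 4-matching, and ends with a set-pair argument in the manner of Bollobás (1965).

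The finitely many constants can be quantified in first-order logic. The existence of the partition then becomes a coloring problem with finitely many colors, to which compactness applies.

**Lemma 4.4** *If $R$ has no loose 4-matching, then $Q_R$ is defined by a sentence of $L_{\omega_1\omega}$ with a recursive syntax tree.*

## 5 The Lower Bounds

We use constants $0,1$ and a unary predicate $D$. A structure is *prepared* if $0\ne1$, the set $D$ is nonempty, and $0,1\notin D$. By Lemma 2.4(2), we may disregard all variables outside the matching under consideration.

Let a 3-matching be given, and read its indices modulo 3. For a formula $H(z,y_1,y_2,y_3)$, let $\varphi_H$ say that there is some $z\in D$ such that

- $(x_1,x_2,x_3)$ is one of $(z,z,z)$, $(1,z,z)$, $(z,1,z)$, $(z,z,1)$;
- for each $i$, if $y_{i+1}=1$ and $y_{i+2}=0$, then $x_i=1$;
- if $H(z,y_1,y_2,y_3)$, then $x_i=1$ for some $i$.

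**Lemma 5.1** *In a prepared structure, $\varphi_H$ is consistently $R$-valid iff there are $z\in D$ and $b_1,b_2,b_3:A\to\{0,1\}$, with $b_i(0)=0$ and $b_i(1)=1$, such that $b_1(a_1),b_2(a_2),b_3(a_3)$ are not all equal whenever $H(z,a_1,a_2,a_3)$ holds.*

So a 3-matching can quantify over sets, subject to universal constraints on their members. A loose 4-matching can also choose a witness for each element, after the set has been fixed. This suffices for Cantor's diagonal argument.

Let a loose 4-matching be given, and let $E$ be a binary predicate. Write $p$ and $r$ for the truth values of $y_1=1$ and $y_3=1$, and identify truth values with the constants $0,1$. The following condition $\psi$ can be written as a quantifier-free formula:
$$D(x_1)\ \wedge\bigvee_{q\in\{0,1\}}\Big((x_4,x_2,x_3)=\lambda(p,q,r)\ \wedge\ \big(x_1=y_2\to(q=1\leftrightarrow\neg E(y_2,y_4))\big)\Big).$$
A subset of $D$ is *coded* if it equals $\{d\in D\mid E(d,a)\}$ for some $a\in A$.

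**Lemma 5.2** *In a prepared structure, $\psi$ is consistently $R$-valid iff some subset of $D$ is not coded.*

## 6 Conclusion

Acyclicity does two jobs in Wirth's strong version: it makes the liberalized δ-rule sound, and it keeps validity first-order. We have determined, for every finite variable-condition, what happens if only soundness is demanded.

Without a switch, validity does not change. Without a 3-matching, it can still be translated into first-order logic and handled by any complete calculus. With a 3-matching, no recursively enumerable calculus is sound and complete for it. With a loose 4-matching, it is as hard as second-order logic, so that the validity of a suitable formula is equivalent to the continuum hypothesis.³

## 7 The Proofs

**Proof of Lemma 2.2**
Two points are fixed points of a common Skolem family iff they do not clash. So (c) says that every family has at most one fixed point, and (b) implies (a) and (c). We show by induction on $|Y|$ that each of (a) and (c) implies (b). The case $Y=\emptyset$ is trivial. Let $y\in Y$.

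Under either hypothesis, $\mathrm{in}_y(\pi)$ does not depend on $\pi(y)$. Indeed, suppose that $\pi,\pi'$ differ only at $y$ and have different inputs there. Then they do not clash, which refutes (c). For $z\ne y$ let $f_z$ be constantly $\pi(z)$. Let $f_y$ map $\mathrm{in}_y(\pi)$ to $\pi'(y)$, and everything else to $\pi(y)$. This family has no fixed point, which refutes (a).

Now fix any $f_y$. Each $\rho\in A^{Y\setminus\{y\}}$ has exactly one extension $\rho^+$ with $\rho^+(y)=f_y(\mathrm{in}_y(\rho^+))$. Put $e'(\rho):=e(\rho^+)$. The fixed points of $(f_z)_{z\ne y}$ under $e'$ correspond bijectively to those of the whole family under $e$. So $e'$ inherits the hypothesis, and induction gives (b). **Q.e.d. (Lemma 2.2)**

**Proof of Lemma 2.4**
(1): Let $e$ be strong and $\pi\ne\pi'$. Among the coordinates where they differ, let $y$ be minimal in the transitive closure of $S_e\circ R$. The two points agree on all coordinates read by any $x\in N(y)$, so they clash at $y$.

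Let $e$ be consistent. Two points that differ only at $y$ must clash at $y$. So no $x\in N(y)$ reads $y$.

(2): Two distinct points that agree outside $Y'$ clash inside $Y'$, and dropping components preserves this clash. This gives the first assertion and one direction of the second.

Conversely, extend a consistent valuation for $R'$ by constant components, ignoring the coordinates outside $Y'$. Points that differ inside $Y'$ still clash. Other distinct points have the same image, and hence clash too.

(3): By (1), $e_x$ depends only on $Y\setminus M(x)$ and $e_{x'}$ only on $Y\setminus M(x')$. These sets are disjoint. If neither component is constant, there are therefore two points at which both components differ. Then every input differs, and the points do not clash. **Q.e.d. (Lemma 2.4)**

**Proof of Proposition 3.1**
(1): We claim that every faithful assignment that satisfies the goals satisfies the root. This holds initially, and α-, β-, and γ-steps preserve it. A δ-step preserves it because, under a faithful assignment, the truth of $C(y)$ implies the truth of the principal formula.

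Consider an Instantiation step with $\sigma$ and an assignment that is faithful for $C\sigma$. Give each $x$ the value of $\sigma(x)$. The resulting assignment is faithful for $C$, because $y$ does not occur in $\sigma(x)$ when $x$ occurs in $C(y)$. The claim follows by the Substitution Lemma.

It remains to find $\pi$. For $y\notin\mathrm{dom}(C)$, let $f_y$ be constant with the prescribed value. For $y\in\mathrm{dom}(C)$ we define $f_y$ by recursion on $<$. Given $\xi\in A^{N(y)}$, evaluate the γ-variables of $C(y)$ by $\xi$, and each δ-variable $z\ne y$ of $C(y)$ by $f_z(\xi|_{N(z)})$. This is possible by $(\ast)$. Let $f_y(\xi)$ be a value of $y$ that falsifies $C(y)$ if there is one, and arbitrary otherwise. For the fixed point $\pi$ of $f$, the assignment $e(\pi)\cup\pi$ is faithful.

(2): Let $f$ have no fixed point under $e$. Interpret new predicates $P_y$ as the graphs of the $f_y$. The sentence
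$$\exists (u_x)_{x\in X}.\ \bigvee_{y\in Y}\forall v_y.\ \neg P_y\big((u_x)_{x\in N(y)},v_y\big)$$
is false. Applying γ-, α-, and liberalized δ-steps yields exactly the variable-condition $R$, and one goal that contains all formulas $\neg P_y((x)_{x\in N(y)},y)$. One of these is true under $e(\pi)\cup\pi$ for each $\pi$, since $\pi$ is not a fixed point. **Q.e.d. (Proposition 3.1)**

**Proof of Proposition 3.2**
Let $R$ have no switch, and let $e$ be consistent. Any two incomparable sets $M(x),M(x')$ cover $Y$. By Lemma 2.4(3), the sets $M(x)$ with non-constant $e_x$ thus form a chain. If $y\,S_e\,x\,R\,y'\,S_e\,x'$, then $y'\in M(x)\setminus M(x')$, and so $M(x')\subsetneq M(x)$. Hence there is no cycle, and $e$ is strong.

Given a switch, restrict $R$ to it and consider, on the universe $\{0,1\}$, the formula
$$(y_0=0\to x_2=y_1)\ \wedge\ (y_0=1\to x_1=y_2).$$
Every solution has $y_1\,S_e\,x_2\,R\,y_2\,S_e\,x_1\,R\,y_1$, so none is strong. Put $(x_1,x_2):=(0,y_1)$ if $y_0=0$, and $(x_1,x_2):=(y_2,0)$ otherwise. Points that differ at $y_0$ clash there, and for fixed $y_0$ the valuation is strong. So this solution is consistent. **Q.e.d. (Proposition 3.2)**

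**Proof of Lemma 4.1**
If no input is constant, the sets $M(x)$ with non-constant $e_x$ cover $Y$. Take a minimal subcover. By Lemma 2.4(3) it has at least three members. Each member has an element that lies in no other member, so any three of them give a 3-matching.

We obtain definability by induction on $|Y|$. For $Y=\emptyset$, take $\exists\vec x.\,\Phi$. Otherwise, for each $y\in Y$, regard $y$ and the variables of $N(y)$ as parameters. Let $\Theta_y$ express consistent validity of $\Phi$ in the remaining variables; it exists by induction. We claim that $Q_R$ is defined by
$$\bigvee_{y\in Y}\exists(x)_{x\in N(y)}\ \forall y.\ \Theta_y .$$
Necessity follows from the first paragraph and Lemma 2.4(2). For sufficiency, fix $y$ and the values on $N(y)$, and choose a consistent solution for each value of $y$. In the combined valuation, points that differ at $y$ clash at $y$. Other distinct points clash because the chosen solution is consistent. **Q.e.d. (Lemma 4.1)**

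**Proof of Theorem 4.3**
Two blocks $B,B'$ *clash at $y$* if $y\notin F_B\cup F_{B'}$, $\mathrm{in}_y(B)=\mathrm{in}_y(B')$, and $B(y)\ne B'(y)$. Put
$$\Delta(B,B'):=F_B\cup F_{B'}\cup\{y\notin F_B\cup F_{B'}\mid \mathrm{in}_y(B)\ne\mathrm{in}_y(B')\}.$$
Clashes occur only outside $\Delta(B,B')$.

*Claim 1:* Disjoint blocks clash somewhere.

*Proof of Claim 1:* Suppose $B,B'$ do not clash. Then there is a Skolem family $f$ with $f_y(\mathrm{in}_y(B))=B(y)$ for all $y\notin F_B$, and likewise for $B'$. Replace $f_y$ with the constant $B(y)$ for each $y\notin F_B$. The fixed point of the new family lies in $B$, and is therefore a fixed point of $f$. In the same way, $f$ has a fixed point in $B'$. By Lemma 2.2(b), the blocks meet. Q.e.d. (Claim 1)

*Claim 2:* Let $B,B',B''$ be blocks. Then $\Delta(B,B')$ is a union of sets $M(x)$. Moreover, for $y\in\Delta(B,B')\setminus\Delta(B,B'')$ there is some $x$ with
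$$y\in M(x)\subseteq\Delta(B,B')\cap\Delta(B',B'').$$

*Proof of Claim 2:* If $e_x$ is constant on each of two blocks, with different values, then $M(x)$ is contained in their set $\Delta$. Since free sets are unions of sets $M(x)$, the first assertion follows.

In the second assertion, $y$ is free neither in $B$ nor in $B''$, and has the same input on both. If $y\in F_{B'}$, choose $x$ with $y\in M(x)\subseteq F_{B'}$. Otherwise, choose $x\in N(y)$ whose value on $B'$ differs from its common value on $B$ and $B''$. Q.e.d. (Claim 2)

Order the partitions of $A^Y$ into proper blocks by coarsening. The partition into points is one of them. In a nonempty chain of such partitions, the blocks containing a given point have a largest member, because $Y$ is finite. These largest members form a partition that bounds the chain. By Zorn's Lemma there is a maximal partition $\mathcal B$. We show that it has the required property.

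Fix $x_1\in X$ and put $M:=M(x_1)$. For $v\in A$, let $\mathcal B_v$ be the set of those $B\in\mathcal B$ with $M\not\subseteq F_B$ on which $e_{x_1}$ has the value $v$.

*Claim 3:* If $\mathcal B_v\ne\emptyset$, there are $B,B'\in\mathcal B_v$ with $\Delta(B,B')\cup M=Y$.

*Proof of Claim 3:* Call a pair of members of $\mathcal B_v$ *eligible* if they clash nowhere outside $M$. Any pair of equal members is eligible. Choose an eligible pair $B,B'$ for which
$$U:=\Delta(B,B')\cup M$$
is maximal under inclusion, and suppose that $U\ne Y$.

Outside $U$, the blocks $B,B'$ have equal inputs and do not clash, so they have equal values. Hence there is a cube $J$ with free set $U$ that contains both.

Suppose that every $B''\in\mathcal B$ meeting $J$ satisfies $\Delta(B,B'')\subseteq U$. Then each such $B''$ lies inside $J$ and has the same inputs as $B$ outside $U$. By Claim 2, $J$ is then a proper block, and it is a union of members of $\mathcal B$. It is strictly larger than $B$, since $M\not\subseteq F_B$. This contradicts the maximality of $\mathcal B$.

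So there are some $B''\in\mathcal B$ meeting $J$ and some
$$y_4\in\Delta(B,B'')\setminus U.$$
As $y_4\notin\Delta(B,B')$, we also have $y_4\in\Delta(B',B'')$, and $B''$ differs from $B$ and from $B'$. By Claim 1, $B''$ clashes with each of them. All these clashes lie in $U$, because $B''$ meets $J$.

Next we find some
$$y_2\in\Delta(B,B')\setminus(\Delta(B,B'')\cup M).$$
If $B$ and $B''$ clash at a coordinate outside $M$, this coordinate will do. Otherwise they clash only inside $M$. Such a clash shows that $B''\in\mathcal B_v$, so $B,B''$ is an eligible pair. The set $\Delta(B,B'')\cup M$ contains $y_4\notin U$. By the maximality of $U$, it cannot contain all of $U$. This again gives $y_2$.

Exchanging $B$ and $B'$ gives some
$$y_3\in\Delta(B,B')\setminus(\Delta(B',B'')\cup M).$$

We have $B\ne B'$, for otherwise $\Delta(B,B')=F_B\subseteq\Delta(B,B'')$ would exclude $y_2$. So $B$ and $B'$ clash. By eligibility, they do so at some
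$$y_1\in M\setminus\Delta(B,B').$$

Three applications of Claim 2 yield $x_2,x_3,x_4$ with
$$\begin{aligned}
y_2\in M(x_2)&\subseteq\Delta(B,B')\cap\Delta(B',B''),\\
y_3\in M(x_3)&\subseteq\Delta(B,B')\cap\Delta(B,B''),\\
y_4\in M(x_4)&\subseteq\Delta(B,B'')\cap\Delta(B',B'').
\end{aligned}$$
Thus $x_i\,R\,y_i$ for $i=1,\dots,4$. Furthermore:

- $M(x_1)$ omits $y_2,y_3,y_4$, by their choice.
- $\Delta(B,B')$ omits $y_1$ and $y_4$. Hence so do $M(x_2)$ and $M(x_3)$.
- $\Delta(B,B'')$ omits $y_2$. Hence so do $M(x_3)$ and $M(x_4)$.
- $\Delta(B',B'')$ omits $y_3$. Hence so do $M(x_2)$ and $M(x_4)$.

This excludes from $R$ all pairs $(x_i,y_j)$ with $i\ne j$, except possibly $(x_4,y_1)$. We have found a loose 4-matching, contrary to our assumption. Q.e.d. (Claim 3)

For each $v$ with $\mathcal B_v\ne\emptyset$, choose $B_v,B'_v$ by Claim 3. Put
$$T_v:=\{(y,\mathrm{in}_y(B_v))\mid y\notin F_{B_v}\cup M\},$$
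and define $T'_v$ from $B'_v$ in the same way. These sets have at most $|Y|$ elements each, and $T_v\cap T'_v=\emptyset$.

For $v\ne w$, the blocks $B_v$ and $B'_w$ are disjoint and hence clash. They cannot clash inside $M$, because $e_{x_1}$ has different values on them. So $T_v\cap T'_w\ne\emptyset$.

Take finitely many such values $v$. Color the elements of all their sets $T_v,T'_v$ red or blue, independently and uniformly. The event "$T_v$ is all red and $T'_v$ is all blue" has probability at least $4^{-|Y|}$. These events are pairwise disjoint. Hence there are at most $4^{|Y|}$ such values. **Q.e.d. (Theorem 4.3)**

**Proof of Lemma 4.4**
We use induction on $|Y|$. For $Y=\emptyset$, take $\exists\vec x.\,\Phi$. Otherwise put $K:=4^{|Y|}$.

A *table* $c$ consists of elements $c_{x,i}\in A$ for $x\in X$ and $1\le i\le K$. A *label* is a pair $(F,j)$ with $F\subsetneq Y$ and $j:N(Y\setminus F)\to\{1,\dots,K\}$. There are finitely many labels.

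Given $c$, a point $\pi$, and a label $(F,j)$, substitute in $\Phi$ the value $\pi(y)$ for each $y\notin F$, and the value $c_{x,j(x)}$ for each $x\in N(Y\setminus F)$. The label is *good* for $\pi$ if the resulting relation is consistently valid for the restriction of $R$ to the remaining variables. By induction, this is expressed by a formula of the required kind, with parameters $c$ and $\pi$.

Two labeled points $(\pi,F,j)$ and $(\pi',F',j')$ are *coherent* if one of the following first-order conditions holds:

(i) $(F,j)=(F',j')$, and $\pi,\pi'$ agree outside $F$.

(ii) There is some $y\notin F\cup F'$ with $\pi(y)\ne\pi'(y)$ and $c_{x,j(x)}=c_{x,j'(x)}$ for all $x\in N(y)$.

*Claim:* $(A,\Phi)\in Q_R$ iff, for some table, all points can be given good and pairwise coherent labels.

*Proof of the Claim:* Let $e$ be a consistent solution. If $|A|=1$, label the only point with $F=\emptyset$. Otherwise take the partition of Theorem 4.3 and list its constants in a table. Label all points of a block $B$ alike, with $F_B$ and with indices of the values of $e$ on $N(Y\setminus F_B)$. These labels are good by Lemma 2.4(2). Points in the same block satisfy (i). Points in different blocks satisfy (ii), by Claim 1 of the preceding proof.

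Conversely, let such a labeling be given. If $\pi$ has the label $(F,j)$ and $\pi'$ agrees with $\pi$ outside $F$, then (ii) fails, so $\pi'$ has the same label. Hence (i) is an equivalence relation whose classes are cubes. On each cube, define $e$ by the table on $N(Y\setminus F)$, and by one consistent solution, provided by goodness, on the other variables. Then $e$ solves $\Phi$. Distinct points of one cube clash because that solution is consistent. Points of different cubes clash by (ii). Q.e.d. (Claim)

Fix a table. Each point has finitely many possible labels, and each constraint concerns at most two points. By propositional compactness, all points can be labeled iff every finite set of points can be. So $Q_R$ is defined by
$$\exists c.\ \bigwedge_{k\ge1}\forall\pi_1\dots\forall\pi_k.\ \bigvee_{\ell_1,\dots,\ell_k}\Big(\bigwedge_{i\le k}\mathrm{Good}_{\ell_i}(c,\pi_i)\ \wedge\bigwedge_{i,i'\le k}\mathrm{Coherent}_{\ell_i,\ell_{i'}}(c,\pi_i,\pi_{i'})\Big),$$
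where the $\ell_i$ range over labels. The syntax tree of this sentence is recursive. **Q.e.d. (Lemma 4.4)**

**Proof of Lemma 5.1**
We write $e_i$ for $e_{x_i}$ and $\pi_i$ for $\pi(y_i)$.

Let $z$ and the $b_i$ be given. Attach to $\pi$ the bit vector $(b_1(\pi_1),b_2(\pi_2),b_3(\pi_3))$. Put $e_i(\pi):=1$ if the $i$-th component of $\lambda$ at this vector is 1, and $e_i(\pi):=z$ otherwise. By Example 2.3, $e$ solves $\varphi_H$, and points with different bit vectors clash. Distinct points with the same bit vector have the same image, and so clash as well.

Conversely, let $e$ be a consistent solution. By Lemma 2.2(c), any two values of $e$ agree in some coordinate. We have $e(0,1,0)=(1,z,z)$ and $e(0,0,1)=(z',1,z')$ with $z,z'\in D$. Since $1\notin D$, it follows that $z=z'$. A value of $e$ with a witness other than $z$ could agree with both of these only by having two coordinates equal to 1. So $z$ is the witness at every point.

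Define $b_i(a):=1$ if there is some $\pi$ with $\pi_i=a$ and $e_{i-1}(\pi)=1$, and $b_i(a):=0$ otherwise. We show:
$$e_{i-1}(\pi)=1\quad\text{implies}\quad b_i(\pi_i)=1\ \text{ and }\ b_{i+1}(\pi_{i+1})=0.\tag{\#}$$
The first equation holds by definition. If the second fails, there is some $\pi'$ with $\pi'_{i+1}=\pi_{i+1}$ and $e_i(\pi')=1$. Let $\pi''$ result from $\pi$ by changing coordinate $i-1$ to $\pi'_{i-1}$. Then $\pi''$ differs from $\pi$ at most at $i-1$, and from $\pi'$ at most at $i$. As $e$ is weak, $e_{i-1}(\pi'')=e_i(\pi'')=1$, which $\varphi_H$ forbids.

Applying (#) to a point with $\pi_i=1$ and $\pi_{i+1}=0$ gives $b_i(1)=1$ and $b_{i+1}(0)=0$. If $H(z,\pi)$ holds, some component of $e(\pi)$ is 1, and (#) shows that the three bits are not all equal. **Q.e.d. (Lemma 5.1)**

**Proof of Lemma 5.2**
Let $P\subseteq D$ not be coded. For each $a\in A$, choose $g(a)\in D$ such that $g(a)\in P$ iff $\neg E(g(a),a)$. Let $q$ be the truth value of $y_2\in P$, and put
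$$x_1:=g(y_4),\qquad (x_4,x_2,x_3):=\lambda(p,q,r).$$
This valuation solves $\psi$. Take two distinct points that clash neither at $y_2$ nor at $y_3$.

- If their vectors $(p,q,r)$ differ, then by Example 2.3 they agree on $x_4$ and differ at $y_1$.
- If these vectors are equal, the points agree on $x_2,x_3,x_4$. Hence they agree at $y_2,y_3$, and differ at $y_1$ or $y_4$.

In both cases the points agree on $x_4$. If they differ at $y_4$, they clash there. Otherwise they also agree on $x_1$ and differ at $y_1$. Since $N(y_1)\subseteq\{x_1,x_4\}$, they clash at $y_1$. So the valuation is consistent.

Conversely, let $e$ be a consistent solution, and let $a,d\in A$. The points $(0,0,1,a)$ and $(1,d,1,a)$ differ at most at $y_1$ and $y_2$. At these points $e_2$ has the values 1 and 0, so they must clash at $y_1$. Hence
$$e_1(1,d,1,a)=e_1(0,0,1,a)=:g(a)\in D.$$

As $x_4\,R\,y_4$, the bit $q(d):=e_4(1,d,0,a)$ does not depend on $a$. By $\psi$, we have $e_3(1,d,0,a)=1-q(d)$. As $x_3\,R\,y_3$, also $e_3(1,d,1,a)=1-q(d)$. So the disjunct of $\psi$ that holds at $(1,d,1,a)$ is the one for $q=q(d)$.

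Now take $d:=g(a)$. Then $x_1=y_2$ holds at this point, and so $q(g(a))=1$ iff $\neg E(g(a),a)$. Thus no $a$ codes the set $\{d\in D\mid q(d)=1\}$. **Q.e.d. (Lemma 5.2)**

**Proof of Theorem 1.3**
A definition of $Q_R$ expresses consistent validity of any formula when we substitute that formula for $\Phi$.

*Case 1:* By Lemma 4.1, $\mathrm{Val}(R)$ reduces to first-order validity. On sentences it is first-order validity. So it is $\Sigma^0_1$-complete, and countable counter-models suffice.

*Case 2, upper bound:* By Lemma 4.4 and the downward Löwenheim–Skolem theorem for $L_{\omega_1\omega}$, cf. Keisler (1971), every formula outside $\mathrm{Val}(R)$ has a countable counter-model. So a formula lies outside $\mathrm{Val}(R)$ iff there are a structure on a subset of $\mathbb N$ and a truth assignment to the subformula instances of the defining sentence that obeys Tarski's clauses and makes this sentence false. This condition is $\Sigma^1_1$.

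*Case 2, lower bound:* The set of first-order sentences true in every expansion of $(\mathbb N,\text{zero},\text{successor})$ by relations is $\Pi^1_1$-complete. This is the usual completeness of $\Pi^1_1$-truth, cf. Rogers (1967), Chapter 16, as the graphs of addition and multiplication are fixed by their recursion equations.

Take a new constant $o$ and a unary function symbol $s$. Let $\mathrm{Ax}$ say that the structure is prepared, that $o\in D$, and that $s$ maps $D$ injectively into $D\setminus\{o\}$. Let $H(z,\cdot,\cdot,\cdot)$ define the set of triples
$$(a,a,0),\ \ (a,a,1),\ \ (s(a),a,0)\quad(a\in D),\qquad (o,0,0),\qquad (z,1,1).$$

In Lemma 5.1, the first two kinds of triples say that $b_2=1-b_1$ on $D$. Given this, the others say that $\{a\in D\mid b_1(a)=1\}$ is closed under $s$, contains $o$, and omits $z$. So, in a model of $\mathrm{Ax}$, the formula $\varphi_H$ is consistently valid iff $(D,o,s)$ is not isomorphic to the natural numbers.

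Let $\theta$ be a sentence in $o$, $s$, and further predicates, and let $\theta^D$ be its relativization to $D$. Then $\theta$ holds in all expansions of the natural numbers iff
$$\varphi_H\vee(\mathrm{Ax}\to\theta^D)\ \in\ \mathrm{Val}(R).$$
Hence $\mathrm{Val}(R)$ is $\Pi^1_1$-hard. In particular, $Q_R$ is not first-order definable.

*Case 3:* Definition 2.1 expresses consistent validity by a second-order sentence, which gives one reduction. For the other we code relations by elements, as in Hintikka (1955).

Let $\theta$ be a second-order sentence. We may assume that it is relational and that all its quantified relation variables have the same arity $k\ge1$. Take a new unary predicate $V$ and a $k$-ary function symbol $t$. Let $\mathrm{Ax}'$ say that the structure is prepared, that $V$ is nonempty, and that $t$ maps $V^k$ injectively into $D$. Obtain a first-order sentence $\theta^*$ from $\theta$ as follows:

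- Relativize the individual quantifiers to $V$.
- Replace each quantifier over a relation $Z$ with an unrestricted quantifier over an element $a_Z$.
- Replace $Z(\vec v)$ with $E(t(\vec v),a_Z)$.

If $\mathrm{Ax}'$ holds and every subset of $D$ is coded, then $\theta^*$ is true iff $\theta$ is true in the structure induced on $V$. Every structure for $\theta$ arises in this way: add a copy $D$ of $V^k$, its power set, and two further elements. By Lemma 5.2, $\theta$ is therefore valid iff
$$\psi\vee(\mathrm{Ax}'\to\theta^*)\ \in\ \mathrm{Val}(R).$$

With $\mathrm{Ax}$ as in Case 2, the counter-models of $\psi\vee\neg\mathrm{Ax}$ are the models of $\mathrm{Ax}$ in which every subset of the infinite set $D$ is coded. Such structures exist, and all of them are uncountable. By the Löwenheim–Skolem theorem, $Q_R$ is not definable in $L_{\omega_1\omega}$.

*Finite structures:* For fixed $R$, a valuation has polynomial size, and Lemma 2.2(c) can be checked in polynomial time. So membership in $Q_R$ is in NP.

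In Cases 2 and 3 there is a 3-matching. We reduce from not-all-equal satisfiability of triples of literals, which is NP-complete by Schaefer (1978). Let $D$ be the set of literals over the variables of a nonempty instance, and let $A:=D\cup\{0,1\}$. Let $H$, independently of $z$, consist of the given triples and of all cyclic shifts of $(l,\bar l,0)$ and $(l,\bar l,1)$ for $l\in D$.

In Lemma 5.1, the added triples say that $b_i(l)\ne b_{i+1}(\bar l)$ for all $i$ and $l$. Applying this twice gives $b_i(l)=b_{i+2}(l)$. So they say exactly that $b_1,b_2,b_3$ coincide on $D$ and form a truth assignment. Hence the instance is not-all-equal satisfiable iff the relation defined by $\varphi_H$ yields a member of $Q_R$. This relation can be computed in polynomial time. **Q.e.d. (Theorem 1.3)**

## References and Notes

J. P. Aguilera, M. Baaz (2019). *Unsound Inferences Make Proofs Shorter.* J. Symbolic Logic **84**. arXiv:1608.07703.

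Ä. Baumeler, F. Costa, T. C. Ralph, S. Wolf, M. Zych (2019). *Reversible Time Travel with Freedom of Choice.* Classical and Quantum Gravity **36**, 224002. arXiv:1703.00779.

Ä. Baumeler, E. Tselentis (2021). *Equivalence of Grandfather and Information Antinomy Under Intervention.* Proc. QPL 2020. arXiv:2004.12921.

Ä. Baumeler, S. Wolf (2016). *The Space of Logically Consistent Classical Processes without Causal Order.* New J. Physics **18**, 013036.

A. Blass, Y. Gurevich (1986). *Henkin Quantifiers and Complete Problems.* Annals of Pure and Applied Logic **32**.

B. Bollobás (1965). *On Generalized Graphs.* Acta Math. Acad. Sci. Hungar. **16**.

H. Dourdent, K. Simonov, A. Leitherer, E.-C. Boghiu, R. Kunjwal, S. Halder, R. Augusiak, A. Acín (2025). *Paradox-Free Classical Non-Causality and Unambiguous Non-Locality without Entanglement Are Equivalent.* arXiv:2512.23599.

H. Dourdent, A. Leitherer, E.-C. Boghiu, K. Simonov, R. Kunjwal, A. Acín (2026). *What Makes a Causal Loop Consistent?* arXiv:2609.39735.

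Y. Filmus & al. (2023). *Irreducible Subcube Partitions.* Electronic J. Combinatorics **30**.

R. Hähnle, P. H. Schmitt (1994). *The Liberalized δ-Rule in Free Variable Semantic Tableaux.* J. Automated Reasoning **13**.

J. Hintikka (1955). *Reductions in the Theory of Types.* Acta Philosophica Fennica **8**.

H. J. Keisler (1971). *Model Theory for Infinitary Logic.* North-Holland.

O. Oreshkov, C. Giarmatzi (2016). *Causal and Causally Separable Processes.* New J. Physics **18**, 093020.

H. Rogers (1967). *Theory of Recursive Functions and Effective Computability.* McGraw-Hill.

T. J. Schaefer (1978). *The Complexity of Satisfiability Problems.* Proc. 10th STOC.

M. Sevenster (2014). *Dichotomy Result for Independence-Friendly Prefixes of Generalized Quantifiers.* J. Symbolic Logic **79**.

C.-P. Wirth (1998). *Full First-Order Sequent and Tableau Calculi With Preservation of Solutions and the Liberalized δ-Rule but Without Skolemization.* Research Report 698/1998, Universität Dortmund. arXiv:0902.3730.

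C.-P. Wirth (2011). *A Simplified and Improved Free-Variable Framework for Hilbert's epsilon as an Operator of Indefinite Committed Choice.* arXiv:1104.2444.

H. S. Witsenhausen (1971). *On Information Structures, Feedback and Causality.* SIAM J. Control **9**.

¹ Wirth's valuations declare which variables they may read, and his supply of variables is infinite. Shrinking the declared relation to our $S_e$ and fixing the unused variables preserves his conditions. For finite $R$, our weak and strong validity are therefore his $R$-validity and his $\emptyset$-strong $R$-validity.

² The variable $y_0$ can control the order of the other two δ-variables. This is the classical form of dynamical causal order, cf. Oreshkov & Giarmatzi (2016). The recursion in Lemma 4.1 corresponds to the description of causal process functions in Dourdent & al. (2025), Theorem 2. Lemma 2.4(3) extends the one-way signaling of two-party process functions in Baumeler & al. (2019).

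³ All of this concerns formulas with free variables. On sentences, the three versions of validity are ordinary truth.
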